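# Sparse Approximation from an Almost Linear Number of Explicit Fourier Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the recovery of an approximately $k$-sparse vector of length $N$ from a deterministic set of its discrete Fourier coefficients. Random sets of $k(\log N)^{O(1)}$ frequencies are known to suffice, while the known deterministic methods that are stable for all such vectors use at least $k^2$ frequencies. We first construct a small family of hash functions, each given by a few additive characters, that separates any set of positions after it is split into few pieces. We then obtain, for all $N$ and $k$, an explicit set of $k^{1+\epsilon}(\log N)^{O(1/\epsilon)}$ frequencies from which $l_1$ minimization recovers every vector with the $l_2/l_1$ error bound of Candès, Romberg and Tao. In addition, we propose a deterministic thresholding method whose number of samples and running time are both $k^{1+\epsilon}(\log N)^{O(1/\epsilon)}$, and we show that it attains an $l_1/l_1$ error bound. Finally, we extend the sampling result to Fourier transforms in any fixed dimension.

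## 1 Introduction

In many applications of sparse approximation the measurement matrix cannot be designed freely. In magnetic resonance imaging, radio astronomy and spectroscopy, for example, the measurements are Fourier coefficients, and only the frequencies can be chosen. Given a matrix $A$ and data $b$, one then wishes to solve

$$\min_z\{\|z\|_0:\ Az=b\},\tag{1}$$

$$\min_z\{\|Az-b\|_2:\ \|z\|_0\le k\}.\tag{2}$$

Lu and Zhang [22] developed penalty decomposition methods for a broad class of such problems and gave conditions under which they reach local minimizers. To reach global minimizers efficiently, one needs further properties of $A$. The usual approach is to choose $A$ so that the convex problem

$$\min_z\{\|z\|_1:\ \|Az-b\|_2\le\eta\}\tag{3}$$

recovers every sparse vector stably. This holds when $A$ consists of $k(\log N)^{O(1)}$ random rows of the $N\times N$ Fourier matrix [6, 16, 25]. Randomized sparse Fourier transforms even run in time $k(\log N)^{O(1)}$ [15]. However, no efficient way to verify such a random choice is known, and Tao [27] asked for deterministic constructions.

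For the Fourier matrix, deterministic results have stayed at a quadratic number of samples. The methods of Iwen [17, 18], Merhi et al. [23] and Li and Nakos [21] use $k^2(\log N)^{O(1)}$ samples and time, and so give no saving once $k\ge\sqrt N$. Prony's method needs only $2k$ samples but is not stable.

More is known for other matrices. Restricted isometries of order beyond the square root of the number $m$ of rows were constructed in [5], and recently of order $m^{2/3-o(1)}$ by Kümmerle and Mixon [20]. Expander graphs give $l_1/l_1$ recovery from $k^{1+\epsilon}(\log N)^{O(1)}$ rows [3, 14]. The closest result to ours is that of Cheraghchi and Indyk [8], who attained this bound for the Walsh–Hadamard transform. They use linear condensers over $\mathbb F_2$, which rely on the many subgroups of $\mathbb F_2^n$. A cyclic group may have no proper nontrivial subgroup at all.

In this paper we remove the quadratic barrier for the Fourier matrix of every order $N$. Let $n=\lceil\log N\rceil$ and

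$$\Delta=n\,2^{\sqrt{\log k\,\log n}}.$$

By the arithmetic–geometric mean inequality, $k\Delta^{O(1)}\le k^{1+\epsilon}(\log N)^{O(1/\epsilon)}$ for every $\epsilon\in(0,1]$. We prove two results.

- There is an explicit set of $k\Delta^{O(1)}$ frequencies from which (3) recovers every $x$ with $l_2$ error at most $\sigma_k(x)/\sqrt k+\Delta^{O(1)}\eta$. Here $\sigma_k(x)$ is the $l_1$ distance from $x$ to the $k$-sparse vectors (Theorem 4.4).
- For any fixed $c$, a deterministic method reads $k\Delta^{O(1)}$ fixed Fourier coefficients, runs in time $k\Delta^{O(1)}$, and returns a $k$-sparse vector with $l_1$ error at most $2\sigma_k(x)+N^{-c}\|x\|_1$ (Theorem 4.7).

The exponent of $k$ is optimal in both results, since at least $k$ samples are needed. To the best of our knowledge, these are the first stable deterministic guarantees with subquadratically many samples that hold for all supports and all $N$.

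The main new tool is a hash family that is fixed in advance and can be realized by almost linearly many frequencies. Several earlier ideas enter its design and use. Cutting a source into blocks in many ways and reusing one seed for all blocks comes from [24, 26]. Chan and Lewenstein [7] used multilevel, almost additive hashing with a similar overhead, chosen for a known set. Trees of residue classes appear in the adaptive filters of [19], and inverses of primes in [1, 12]. We also use aliasing modulo primes as in [17], an incoherent test inside each bucket as in [13], and a decomposition into dyadic scales as in [11].

The paper proceeds as follows. Subsection 1.1 fixes the notation. Section 2 recalls a sufficient condition for global recovery, and Section 3 studies the hash functions. In Section 4 we construct the measurements and the thresholding method and prove the main results. Section 5 contains concluding remarks, and the Appendix treats higher dimensions.

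### 1.1 Notation

Logarithms are to base 2, $e(t)=\exp(2\pi\mathrm it)$, and $\|t\|_{\mathbb T}$ is the distance from $t$ to $\mathbb Z$. We assume $1\le k\le N$ and $N\ge32$, since for smaller $N$ one can use all frequencies. Vectors $x\in\mathbb C^N$ are indexed by $I=\mathbb Z\cap(-N/2,N/2]$ and extended periodically to $\mathbb Z$. We write

$$\hat x(\xi)=\sum_{u\in I}x_u\,e(u\xi/N),\qquad \xi\in\mathbb Z_N.$$

For a probability vector $\omega$ on $\mathbb Z_N$, let $A_\omega$ be the matrix with entries $\sqrt{\omega_\xi}\,e(u\xi/N)$, with one row for each $\xi$ in the support of $\omega$. It is a partial Fourier matrix with scaled rows and unit columns, and $\|A_\omega x\|_2^2=\sum_\xi\omega_\xi|\hat x(\xi)|^2$. Set

$$r=\max\Big\{1,\Big\lceil\sqrt{\log k/\log n}\,\Big\rceil\Big\},\qquad D=(n+1)^{r+1},\qquad\gamma=(2/5)^{r+1}.$$

Then $k^{1/r}\le\Delta$ and $n^r\le\Delta$, so $D$ and $1/\gamma$ are $\Delta^{O(1)}$. Also $r\le n-2$, $1/\gamma\le N^2$ and $\log\Delta=O(n)$. We use Chebyshev's bound that the $j$th prime is $O(j\log 2j)$. Running times count arithmetic operations, comparisons, and evaluations of $e(\cdot)$ and $\lfloor\cdot\rfloor$.

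## 2 A sufficient condition for global recovery

In this section we reduce recovery to the inequality

$$\|z\|_2\le\frac{\|z\|_1}{4\sqrt k}+\tau\|Az\|_2\qquad\forall z\in\mathbb C^N.\tag{4}$$

The reduction is standard (see, for example, [9]), and we include it for completeness.

**Theorem 2.1.** *Assume that (4) holds and that $\|Ax-b\|_2\le\eta$.*

*(a) Every minimizer $x^*$ of (3) satisfies $\|x^*-x\|_2\le\sigma_k(x)/\sqrt k+4\tau\eta$.*

*(b) If $\|x\|_0\le k$, then every global minimizer $x^*$ of (2) satisfies $\|x^*-x\|_2\le4\tau\eta$. If also $\eta=0$, then $x$ is the unique solution of each of (1), (2) and (3).*

*Proof.* In both cases $z=x^*-x$ satisfies $\|Az\|_2\le2\eta$. For (a), let $S$ index $k$ largest entries of $x$. From $\|x+z\|_1\le\|x\|_1$ we obtain
$$\|z\|_1\le2\|z_S\|_1+2\sigma_k(x)\le2\sqrt k\|z\|_2+2\sigma_k(x).$$
Substituting this in (4) proves (a). For (b), we have $\|z\|_1\le\sqrt{2k}\|z\|_2$, and (4) gives the bound. Uniqueness follows from these two bounds, because any solution of (1) is $k$-sparse. ∎

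## 3 A class of special hash functions

In this section we construct the hash family. Given an integer $1\le s\le N$, let $B=\lceil s^{1/r}\rceil$. Let $\mathcal P$ consist of the first $4Bnr$ odd primes, and let $L=L_s$ be the least power of two greater than $2\max\mathcal P$. Define

$$\mathcal H_s=\{(a,p):\ a\in\mathbb Z^r,\ 0\le a_1\le\dots\le a_r\le n,\ p\in\mathcal P\}.$$

Since $B\le2s^{1/r}$ and $L=O(Bn^3)$, we have

$$L_s^r\le s\,\Delta^{O(1)},\qquad|\mathcal H_s|\le s^{1/r}\Delta^{O(1)}.\tag{5}$$

For $h=(a,p)\in\mathcal H_s$, let $p_i^*\in[0,2^{a_i})$ be the inverse of $p$ modulo $2^{a_i}$, with $p_i^*=0$ if $a_i=0$. Put $\alpha_i=p_i^*/2^{a_i}$. The *label* $g^h(u)\in\mathbb Z_L^r$ of an integer $u$ is defined by

$$g^h_i(u)=\lfloor Lu\alpha_i+1/2\rfloor\bmod L,\qquad\text{so that}\qquad\|u\alpha_i-g_i^h(u)/L\|_{\mathbb T}\le\frac1{2L}.\tag{6}$$

We say that $h$ *separates* a set if $g^h$ is injective on it.

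**Proposition 3.1.** *Fix $a$, an index $i$, and two distinct residue classes modulo $2^{a_i}$. For all but at most $n$ primes $p\in\mathcal P$, the function $g_i^{(a,p)}$ takes different values on the two classes.*

*Proof.* The function $g_i^{(a,p)}$ is constant on each class. Let $d\ne0$ represent the difference of the classes in $(-2^{a_i-1},2^{a_i-1}]$. If the two values agree, then (6) gives $\|d\alpha_i\|_{\mathbb T}\le1/L$. Hence $dp_i^*\equiv f\pmod{2^{a_i}}$ for an integer $f$ with $|f|\le2^{a_i}/L$, and so $d\equiv pf\pmod{2^{a_i}}$. Since $L>2p$, we have $|pf|<2^{a_i-1}$, which forces $d=pf$. Thus $p$ divides $d$, and $d$ has at most $n$ prime divisors. ∎

We next show that this family, with only $s\Delta^{O(1)}$ labels, separates any $s$ positions in few pieces.

**Proposition 3.2.** *Every $S\subseteq I$ with $|S|\le s$ can be partitioned into at most $D$ pieces, each separated by some $h\in\mathcal H_s$. Given $S$, the pieces and their hash functions can be found in time $|S|\,|\mathcal P|\,n^{O(1)}$.*

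*Proof.* For $u\in S$ and $0\le j\le n$, let $c_j(u)$ be the number of $v\in S$ with $v\equiv u\pmod{2^j}$. This number is nonincreasing in $j$, with $c_0(u)\le B^r$ and $c_n(u)=1$. For $0\le i\le r$, let $a_i(u)$ be the least $j$ with $c_j(u)\le B^{r-i}$. Then
$$0=a_0(u)\le a_1(u)\le\dots\le a_r(u)\le n.$$
Group the elements of $S$ according to $(a_1(u),\dots,a_r(u))$. There are at most $(n+1)^r$ groups. Fix one group $C$, with vector $a$, and put $a_0=0$.

We claim that for $u\in C$ and $1\le i\le r$, the set
$$C_i(u)=\{v\in C:\ v\equiv u\ (\mathrm{mod}\ 2^{a_{i-1}})\}$$
meets fewer than $2B$ residue classes modulo $2^{a_i}$. This is clear if $a_i=a_{i-1}$. Otherwise, by the minimality of $a_i$, the class of each $v\in C_i(u)$ modulo $2^{a_i-1}$ contains more than $B^{r-i}$ elements of $S$. All these classes lie in the class of $u$ modulo $2^{a_{i-1}}$, which contains at most $B^{r-i+1}$ elements of $S$. So there are fewer than $B$ of them. Each splits into two classes modulo $2^{a_i}$, and the claim follows.

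Choose $p\in\mathcal P$ uniformly and let $h=(a,p)$. Call $u\in C$ *bad* if, for some $i$, there is $v\in C_i(u)$ with $v\not\equiv u\pmod{2^{a_i}}$ and $g_i^h(v)=g_i^h(u)$. By the claim and Proposition 3.1, $u$ is bad with probability at most $r\cdot2B\cdot n/|\mathcal P|=1/2$.

Suppose that $u$ is not bad, and let $v\in C\setminus\{u\}$. Since $c_{a_r}(u)=1$, there is a least $i\ge1$ with $v\not\equiv u\pmod{2^{a_i}}$. Then $v\in C_i(u)$, and hence $g^h(v)\ne g^h(u)$.

It follows that for every $C'\subseteq C$, some $p$ gives at least $|C'|/2$ distinct labels on $C'$. We find such a $p$ by trying all of $\mathcal P$, and we remove one element of $C'$ for each label that occurs. The removed elements form a separated piece. Starting from $C'=C$, at most $n+1$ such steps exhaust $C$. This gives at most $D$ pieces in total. The counts and the distinct labels are computed by sorting, which gives the time bound. ∎

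## 4 Explicit Fourier measurements and recovery methods

In this section we first realize the hash functions by Fourier measurements. We then construct a matrix satisfying (4), and finally propose the thresholding method.

### 4.1 Buckets

The numbers $\alpha_i$ need not be multiples of $1/N$, so we begin with an exact interpolation formula. Let $w(0)=1$ and

$$w(v)=\Big(\frac{\sin(\pi v/N)}{\pi v/N}\Big)^2\quad(v\ne0),\qquad Z_x(\theta)=\sum_{v\in\mathbb Z}w(v)\,x_v\,e(v\theta).$$

**Lemma 4.1.** *If $N\theta=\xi+f$ with $\xi\in\mathbb Z$ and $0\le f<1$, then*
$$Z_x(\theta)=(1-f)\hat x(\xi)+f\hat x(\xi+1).$$
*Moreover, every $u\in I$ satisfies $w(u)\ge2/5$ and $\sum_{l\in\mathbb Z}w(u+lN)=1$.*

*Proof.* The right-hand side is the continuous 1-periodic function $\sum_{\xi\in\mathbb Z}\max\{0,1-|N\theta-\xi|\}\,\hat x(\xi)$. Its $v$th Fourier coefficient is
$$\sum_{\xi=0}^{N-1}\hat x(\xi)\int_{\mathbb R}\max\{0,1-|N\theta-\xi|\}\,e(-v\theta)\,d\theta=\frac{w(v)}N\sum_{\xi=0}^{N-1}\hat x(\xi)e(-v\xi/N)=w(v)x_v.$$
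These coefficients are absolutely summable, so the formula holds. Applying it to the $u$th coordinate vector at $\theta=0$ gives the stated sum. Finally, $w\ge4/\pi^2>2/5$ on $I$. ∎

Fix $h\in\mathcal H_s$, with its $L$ and $\alpha$. We use the Fejér kernel

$$F(\theta)=\frac1L\sum_{|m|<L}\Big(1-\frac{|m|}L\Big)e(m\theta)=\Big(\frac{\sin\pi L\theta}{L\sin\pi\theta}\Big)^2.$$

The first expression shows that $\sum_{g\in\mathbb Z_L}F(\theta-g/L)=1$. The second shows that $F\ge0$, and that $F(\theta)\ge2/5$ when $\|\theta\|_{\mathbb T}\le1/(2L)$. For $g\in\mathbb Z_L^r$, put $F^h_g(v)=\prod_{i=1}^rF(v\alpha_i-g_i/L)$. By (6) and Lemma 4.1,

$$\sum_{g\in\mathbb Z_L^r}F^h_g(v)=1\quad(v\in\mathbb Z),\qquad\gamma_u^h:=w(u)\,F^h_{g^h(u)}(u)\ge\gamma\quad(u\in I).\tag{7}$$

A *probe* is a triple $\phi=(h,q,t)$, where $q$ is a prime and $t\in\{0,\dots,n\}$. Its *buckets* are

$$y_x^{\phi}(g,j)=\sum_{v\equiv j\ (\mathrm{mod}\ q)}F^h_g(v)\,w(v)\,x_v\,e(v/2^t),\qquad g\in\mathbb Z_L^r,\ j\in\mathbb Z_q.\tag{8}$$

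For $m\in\mathbb Z^r$ with $\|m\|_\infty<L$ and $0\le\nu<q$, let
$$c_m=\prod_{i=1}^r\Big(1-\frac{|m_i|}L\Big),\qquad\theta_{m,\nu}=m\cdot\alpha+\frac\nu q+2^{-t}.$$
The $c_m$ sum to 1 over each residue class of $m$ modulo $L$. Let $\Omega_\phi\subseteq\mathbb Z_N$ consist of all $\lfloor N\theta_{m,\nu}\rfloor$ and $\lfloor N\theta_{m,\nu}\rfloor+1$. Then $|\Omega_\phi|\le2(2L)^rq$.

We define a probability vector $\omega^\phi$ on $\Omega_\phi$ as follows. Choose $(m,\nu)$ with probability $c_m/(L^rq)$ and write $N\theta_{m,\nu}=\xi+f$ as in Lemma 4.1. Then choose $\xi$ with probability $1-f$ and $\xi+1$ with probability $f$.

**Lemma 4.2.** *The following statements hold.*

*(a) Each bucket is a linear combination of the values of $\hat x$ on $\Omega_\phi$, with coefficients whose absolute values sum to at most 1. All buckets can be computed from these values in time $L^rq^2\Delta^{O(1)}$.*

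*(b) $\|y_x^\phi\|_2^2\le\sum_\xi\omega^\phi_\xi|\hat x(\xi)|^2$.*

*Proof.* Expanding $F$ and the indicator of $v\equiv j\pmod q$ into characters gives
$$y_x^\phi(g,j)=\frac1{L^rq}\sum_{m,\nu}c_m\,e\Big(-\frac{m\cdot g}L-\frac{\nu j}q\Big)Z_x(\theta_{m,\nu}).$$
Thus $L^rq\,y_x^\phi$ is the discrete Fourier transform, on $\mathbb Z_L^r\times\mathbb Z_q$, of the array
$$Y(\mu,\nu)=\sum_{m\equiv\mu\ (\mathrm{mod}\ L)}c_mZ_x(\theta_{m,\nu}).$$
Statement (a) follows from Lemma 4.1 and the fast Fourier transform. By Parseval's identity and convexity,
$$\|y_x^\phi\|_2^2=\frac{\|Y\|_2^2}{L^rq}\le\sum_{m,\nu}\frac{c_m}{L^rq}|Z_x(\theta_{m,\nu})|^2.$$
Lemma 4.1 and a second use of convexity give (b). ∎

We next bound the interference in the bucket of a position $u\in I$. Define

$$E_x^{h,q}(u)=\sum_{v\ne u,\ v\equiv u\ (\mathrm{mod}\ q)}F^h_{g^h(u)}(v)\,w(v)\,|x_v|.$$

By (8), for every $t$,

$$\big|y_x^{(h,q,t)}(g^h(u),u\bmod q)-\gamma_u^h\,x_u\,e(u/2^t)\big|\le E_x^{h,q}(u).\tag{9}$$

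**Lemma 4.3.** *Suppose that $h$ separates $R\subseteq I$, and let $Q$ be a finite nonempty set of primes. Then*
$$\frac1{|Q|}\sum_{q\in Q}\sum_{u\in R}E_x^{h,q}(u)\le\frac{2n}{|Q|}\|x\|_1.$$

*Proof.* Write $v=u_0+lN$ with $u_0\in I$. For $u\in I$ with $u\ne v$ we have $0<|v-u|<(|l|+1)N$. So $v-u$ has at most $n+\log(|l|+1)$ prime divisors. Since the labels on $R$ are distinct, (7) gives $\sum_{u\in R}F^h_{g^h(u)}(v)\le1$. Hence
$$\sum_{q\in Q}\sum_{u\in R}E_x^{h,q}(u)\le\sum_{u_0\in I}|x_{u_0}|\sum_{l\in\mathbb Z}w(u_0+lN)\big(n+\log(|l|+1)\big).$$
For $l\ne0$ we have $w(u_0+lN)\le4/(\pi^2l^2)$ and $\log(|l|+1)\le2\sqrt{|l|}$. By Lemma 4.1, the inner sum is therefore at most $n+16\zeta(3/2)/\pi^2<n+5\le2n$. ∎

### 4.2 Explicit measurements for problem (3)

We now choose the frequencies. Large sets of positions are tested with many labels and few primes, and small sets with few labels and many primes.

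**Construction of the measurements:**

1. Let $\mathcal S$ be the set of powers of two $s$ with $1\le s\le\min\{N,64k\}$.
2. For $s\in\mathcal S$, let $Q_s$ consist of the first $\lceil32n^2D\gamma^{-1}\sqrt{k/s}\,\rceil$ primes.
3. Set
$$\omega=\frac1{|\mathcal S|}\sum_{s\in\mathcal S}\frac1{|\mathcal H_s|}\sum_{h\in\mathcal H_s}\frac1{|Q_s|}\sum_{q\in Q_s}\omega^{(h,q,0)},\qquad A=A_\omega.$$

**end**

**Theorem 4.4.** *The matrix $A$ has at most $k\Delta^{O(1)}$ rows, and its frequencies and weights can be listed in time $k\Delta^{O(1)}$. It satisfies (4) with $\tau=\Delta^{O(1)}$. Consequently, the conclusions of Theorem 2.1 hold for $A$.*

*Proof.* We have $|\mathcal S|\le2n$ and $\sum_{q\in Q_s}q=O(n|Q_s|^2)\le(k/s)\Delta^{O(1)}$. By (5), the number of frequencies is at most
$$\sum_{s\in\mathcal S}|\mathcal H_s|\cdot2(2L_s)^r\sum_{q\in Q_s}q\le k\Delta^{O(1)}.$$
Enumerating them and sieving the required primes takes time of the same order.

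Let $W=2n\max_{s\in\mathcal S}|\mathcal H_s|=\Delta^{O(1)}$, and fix $z\in\mathbb C^N$. By Lemma 4.2(b) and the definition of $\omega$,
$$\frac1{|Q_s|}\sum_{q\in Q_s}\|y_z^{(h,q,0)}\|_2^2\le W\|Az\|_2^2\qquad\forall s\in\mathcal S,\ h\in\mathcal H_s.\tag{10}$$

Let $z_1^*\ge z_2^*\ge\cdots$ be the absolute values of the entries of $z$ in nonincreasing order. Fix $s\in\mathcal S$, and let $S$ index $s$ largest entries. Partition $S$ by Proposition 3.2, and consider a piece $R$ separated by $h\in\mathcal H_s$. For each $q$, the elements of $R$ have distinct buckets. By (7), (9) and the Cauchy–Schwarz inequality,
$$\gamma\|z_R\|_1\le\sqrt{|R|}\,\|y_z^{(h,q,0)}\|_2+\sum_{u\in R}E_z^{h,q}(u).$$
Averaging over $q\in Q_s$ and using (10) and Lemma 4.3, we obtain
$$\gamma\|z_R\|_1\le\sqrt{|R|W}\,\|Az\|_2+\frac{2n}{|Q_s|}\|z\|_1.$$
We sum over the at most $D$ pieces, use $\sum_R\sqrt{|R|}\le\sqrt{Ds}$, and divide by $\gamma\sqrt s$. The choice of $Q_s$ then gives
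$$\sqrt s\,z_s^*\le\frac{\|z_S\|_1}{\sqrt s}\le\frac{\sqrt{DW}}\gamma\|Az\|_2+\frac{\|z\|_1}{16n\sqrt k}.\tag{11}$$

The entries of rank in $[s,2s)$ have $l_2$ norm at most $\sqrt s\,z_s^*$. Any entry not covered by these blocks for $s\in\mathcal S$ has rank greater than $64k$, and so has absolute value at most $\|z\|_1/(64k)$. The uncovered entries therefore have $l_2$ norm at most $\|z\|_1/(8\sqrt k)$. Summing (11) over the at most $2n$ blocks yields
$$\|z\|_2\le\frac{2n\sqrt{DW}}\gamma\|Az\|_2+\frac{\|z\|_1}{8\sqrt k}+\frac{\|z\|_1}{8\sqrt k},$$
which is (4). ∎

### 4.3 A thresholding method with almost linear running time

In this subsection we recover $x$ without forming any vector of length $N$. Like the methods of [4, 22], the method alternates an unconstrained update with a projection onto the $k$-sparse vectors.

Fix a positive integer $c$. Implied constants in this subsection may depend on $c$. Let $Q$ consist of the first $\lceil32nD/\gamma\rceil$ primes, and put
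$$K=\min\Big\{N,\ k+|\mathcal H_k|\,L_k^r\sum_{q\in Q}q\Big\}.$$
We use the probes $(h,q,t)$ with $h\in\mathcal H_k$, $q\in Q$ and $0\le t\le n$, together with the probes $(h,q,0)$ with $h\in\mathcal H_K$ and $q\in Q$. Let $\Omega$ be the union of their sets $\Omega_\phi$.

By (5), $k\le K\le k\Delta^{O(1)}$. Hence there are $\Delta^{O(1)}$ probes, and each has $q=\Delta^{O(1)}$ and $L^r\le k\Delta^{O(1)}$. In particular, $|\Omega|\le k\Delta^{O(1)}$.

**Thresholding method:**

Read $\hat x$ on $\Omega$. Set $x^0=0$ and $l=0$.

1. Evaluate $\widehat{x^l}$ on $\Omega$ with error at most $\delta_l=N^{-c-5}\|x^l\|_1$ in each value, and subtract it from $\hat x$. For each probe $\phi$, use Lemma 4.2 to form the resulting approximation $\tilde y^\phi$ of $y^\phi_{x-x^l}$.

2. Set $\Lambda=\operatorname{supp}(x^l)$. For each $h\in\mathcal H_k$, $q\in Q$ and bucket index $(g,j)$, perform steps 2a)–2c).

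   2a) Set $\beta_t=\tilde y^{(h,q,t)}(g,j)$ for $0\le t\le n$, and set $u_0=0$.

   2b) For $t=1,\dots,n$, set $u_t=u_{t-1}$ if $\operatorname{Re}\big(\beta_t\overline{\beta_0}\,e(-u_{t-1}/2^t)\big)\ge0$. Otherwise set $u_t=u_{t-1}+2^{t-1}$.

   2c) If some $u\in I$ is congruent to $u_n$ modulo $2^n$, add it to $\Lambda$.

3. Partition $\Lambda$ by Proposition 3.2 with $s=K$. Set $\tilde x_u=0$ for $u\notin\Lambda$. For $u$ in a piece separated by $h$, set
$$\tilde x_u=x^l_u+\frac1{\gamma_u^h|Q|}\sum_{q\in Q}\tilde y^{(h,q,0)}(g^h(u),u\bmod q).$$

4. Obtain $x^{l+1}$ by keeping $k$ largest entries of $\tilde x$ in absolute value. Set $l\leftarrow l+1$. If $l=cn+1$, return $x^l$. Otherwise go to step 1.

**end**

**Remark.** Step 2 ensures $|\Lambda|\le K$, so step 3 is well defined. Step 3 selects hash functions according to the known list $\Lambda$. The samples are nevertheless nonadaptive, because $\Omega$ serves all of $\mathcal H_K$.

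We first show that step 1 is fast. The proof uses the Taylor expansion technique of [2].

**Lemma 4.5.** *If $\|x^l\|_0\le k$, then step 1 can be performed in time $k\Delta^{O(1)}$.*

*Proof.* Fix a probe $(h,q,t)$ and a value of $\nu$. There are $\Delta^{O(1)}$ such choices. Put $\theta_0=\nu/q+2^{-t}$. The required frequencies have the form $\xi=N(\theta_0+m\cdot\alpha)+\psi$, with $\|m\|_\infty<L$ and $|\psi|\le1$. By (6), we can write $u\alpha_i\equiv(g^h_i(u)+d_i(u))/L\pmod1$ with $|d_i(u)|\le1/2$. Thus, for $u\in I$,
$$e(u\xi/N)=e(u\theta_0)\,e\Big(\frac{m\cdot g^h(u)}L\Big)\,e\Big(\psi\,\frac uN\Big)\prod_{i=1}^re\Big(\frac{m_i}L\,d_i(u)\Big).$$

Each of the last $r+1$ factors has the form $e(\kappa\kappa')$, where $\kappa$ depends only on the frequency, $\kappa'$ depends only on $u$, and $|\kappa\kappa'|\le1/2$. Replace each by its Taylor polynomial of degree $\lambda$. The error in each factor is at most $\pi^{\lambda+1}/(\lambda+1)!$. So some $\lambda=O(n)$ makes the error in the product at most $N^{-c-5}$.

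The expanded product has $(\lambda+1)^{r+1}=\Delta^{O(1)}$ terms. For each term, the sum over $u\in\operatorname{supp}(x^l)$ equals a known function of the frequency times a discrete Fourier transform on $\mathbb Z_L^r$, evaluated at $m\bmod L$. The transformed array is formed by adding at most $k$ numbers into the cells $g^h(u)$. Since $L^r\le k\Delta^{O(1)}$, all these transforms take time $k\Delta^{O(1)}$. Lemma 4.2(a) bounds the remaining work. ∎

We next establish that one iteration contracts the error.

**Lemma 4.6.** *For every $l$,*
$$\|x-x^{l+1}\|_1\le\sigma_k(x)+\frac5{16}\|x-x^l\|_1+\frac{5K\delta_l}\gamma.$$

*Proof.* Let $\rho=x-x^l$ and $\delta=\delta_l$, and let $S$ index $k$ largest entries of $x$. By Lemma 4.2(a), each computed bucket differs from the corresponding bucket of $\rho$ by at most $\delta$.

We first bound the mass missed by $\Lambda$. Suppose that $u\in I$, $h\in\mathcal H_k$ and $q\in Q$ satisfy
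$$\gamma|\rho_u|>2\big(E_\rho^{h,q}(u)+\delta\big).\tag{12}$$
Consider the bucket $(g^h(u),u\bmod q)$. By (7) and (9), each $\beta_t$ is nonzero and has argument within $\pi/6$ of that of $\rho_ue(u/2^t)$. Hence $\beta_t\overline{\beta_0}$ has argument within $\pi/3$ of that of $e(u/2^t)$.

If $u_{t-1}\equiv u\pmod{2^{t-1}}$, then $e((u-u_{t-1})/2^t)=\pm1$, and step 2b) determines this sign correctly. Thus $u_t\equiv u\pmod{2^t}$. By induction, $u\in\Lambda$.

So (12) fails for every $u\notin\Lambda$, every $h\in\mathcal H_k$ and every $q\in Q$. Partition $S\setminus\Lambda$ by Proposition 3.2 with $s=k$. On each piece use its hash function, average over $q$, and apply Lemma 4.3. Since $\rho=x$ outside $\Lambda$, this gives
$$\varepsilon_1:=\|x_{S\setminus\Lambda}\|_1\le\frac2\gamma\Big(\frac{2nD}{|Q|}\|\rho\|_1+k\delta\Big)\le\frac18\|\rho\|_1+\frac{2K\delta}\gamma.$$
Similarly, applying (7), (9) and Lemma 4.3 to the pieces in step 3 gives
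$$\varepsilon_2:=\|(\tilde x-x)_\Lambda\|_1\le\frac1\gamma\Big(\frac{2nD}{|Q|}\|\rho\|_1+K\delta\Big)\le\frac1{16}\|\rho\|_1+\frac{K\delta}\gamma.$$

Let $T\subseteq\Lambda$ be the support of $x^{l+1}$. By step 4, $\|\tilde x_T\|_1\ge\|\tilde x_{S\cap\Lambda}\|_1$. Hence
$$\|x_T\|_1\ge\|\tilde x_T\|_1-\varepsilon_2\ge\|x_{S\cap\Lambda}\|_1-2\varepsilon_2=\|x_S\|_1-\varepsilon_1-2\varepsilon_2.$$
Therefore
$$\|x-x^{l+1}\|_1\le\|x\|_1-\|x_T\|_1+\varepsilon_2\le\sigma_k(x)+\varepsilon_1+3\varepsilon_2,$$
and the conclusion follows. ∎

**Theorem 4.7.** *The thresholding method reads $\hat x$ on a set of $k\Delta^{O(1)}$ frequencies that does not depend on $x$. Its running time, including the construction of this set, is $k\Delta^{O(1)}$. For every $x\in\mathbb C^N$ it returns a $k$-sparse vector $x^*$ with*
$$\|x-x^*\|_1\le2\sigma_k(x)+N^{-c}\|x\|_1.$$

*Proof.* All vectors are stored as lists of their nonzero entries. Step 1 takes time $k\Delta^{O(1)}$ by Lemma 4.5. Step 2 processes $k\Delta^{O(1)}$ buckets, each in time $O(n)$. Steps 3 and 4 take time $k\Delta^{O(1)}$ by Proposition 3.2 and (5). There are $cn+1$ iterations, so the time bound holds.

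Using $K\le N$, $1/\gamma\le N^2$ and $N\ge32$, we have
$$\frac{5K\delta_l}\gamma\le\frac{N^{-c}}8\big(\|x\|_1+\|x-x^l\|_1\big).$$
Lemma 4.6 then gives
$$\|x-x^{l+1}\|_1\le\sigma_k(x)+\frac12\|x-x^l\|_1+\frac{N^{-c}}8\|x\|_1.$$
Iterating this inequality from $x^0=0$ and using $2^{-cn-1}\le N^{-c}/2$ completes the proof. ∎

**Remark.** If $\|x\|_0\le k$, the output approximates the unique global solution of (1) to relative accuracy $N^{-c}$, where the constraints in (1) are the Fourier data on $\Omega$. Uniqueness here follows from (9), Proposition 3.2 and Lemma 4.3. Indeed, a vector $z$ with $\hat z=0$ on $\Omega$ has $\|z_S\|_1\le\|z\|_1/16$ whenever $|S|\le k$, so it cannot be nonzero and $2k$-sparse.

The method is also stable under noise. If each sample has an error of at most $\eta$, one replaces $\delta_l$ by $\delta_l+\eta$ in Lemma 4.6. The final bound then increases by at most $10K\eta/\gamma=k\Delta^{O(1)}\eta$.

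## 5 Concluding remarks

In this paper we showed that $k^{1+\epsilon}(\log N)^{O(1/\epsilon)}$ explicit Fourier measurements suffice for stable sparse recovery, for all $N$ and $k$. We also obtained a deterministic sparse Fourier transform with a running time of the same order. Both results come from one family of hash functions that is fixed before the signal is seen.

Some gaps remain. The factor $\Delta^{O(1)}$ exceeds the polylogarithmic factor achieved by random frequencies, and the general lower bound for (4) is of order $k\log(eN/k)$ [10]. The noise constant $\tau$ is $\Delta^{O(1)}$ rather than a constant, and we do not prove a restricted isometry property. Finally, the fast method attains the $l_1/l_1$ bound, while our $l_2/l_1$ bound requires solving (3).

## Appendix

In this appendix we extend Theorem 4.4 to any fixed dimension $d$. Let $G=\mathbb Z_{N_1}\times\dots\times\mathbb Z_{N_d}$ with all $N_i\ge2$ and $N=|G|$, and let
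$$\hat x(\xi)=\sum_{u\in G}x_u\,e\Big(\sum_iu_i\xi_i/N_i\Big).$$
We show that there is an explicit probability vector $\omega$, supported on $k\Delta^{O(1)}$ frequencies, for which $A_\omega$ satisfies (4) with $\tau=\Delta^{O(1)}$. The implied constants now depend on $d$.

Let $w_i$ be the function $w$ for the modulus $N_i$. Lemma 4.1 holds for every modulus $N_i\ge2$. Put
$$H=8dN^3,\qquad M=2NH,\qquad N'=M^d,\qquad k'=4\cdot7^dk.$$
Since $2^d\le N$, we have $k'\le4N^4\le N'$. Define $\kappa(v)=\sum_iv_iM^{i-1}\bmod N'$ for $v\in\mathbb Z^d$. For $x\in\mathbb C^G$, define $x'\in\mathbb C^{N'}$ by
$$x'_j=\sum_{v:\ \kappa(v)=j}x_v\prod_{i=1}^dw_i(v_i).$$

Applying Lemma 4.1 in each variable shows that $\|x'\|_1\le\|x\|_1$. It also shows that each Fourier coefficient of $x'$ is an explicit convex combination of at most $2^d$ Fourier coefficients of $x$. Let $\omega'$ and $\tau'$ be given by Theorem 4.4 for $(N',k')$. Let $\omega$ be the average of these convex combinations with weights $\omega'$. Then $\omega$ has support of size $k\Delta^{O(1)}$, and convexity gives $\|A_{\omega'}x'\|_2\le\|A_\omega x\|_2$.

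The map $\kappa$ is injective on the box $\|v\|_\infty<M/2$. This box contains the centered representatives of $G$, each of weight at least $(2/5)^d$. Within one residue class modulo $N_i$, the total $w_i$-weight of the integers with $|v_i|\ge M/2$ is at most $2\sum_{l\ge H}(\pi l)^{-2}\le1/H$. So the terms outside the box have total absolute value at most $(d/H)\|x\|_1$. Hence
$$(2/5)^d\|x\|_2-\frac dH\|x\|_1\le\|x'\|_2\le\frac{\|x\|_1}{4\sqrt{k'}}+\tau'\|A_\omega x\|_2.$$
Both $(5/2)^dd/H$ and $(5/2)^d/(4\sqrt{k'})$ are at most $1/(8\sqrt k)$. Therefore (4) holds with $\tau=(5/2)^d\tau'$.
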